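# An interior point method with a barrier penalty function: scaled KKT points in Õ(ε^{-5/3}) factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantitative form of the global convergence theorem of Yamashita and Yabe, for a modification of their interior point method. We assume Lipschitz continuous second derivatives, bounded constraint Hessians and bounds on the objective, all with known constants. We assume no constraint qualification and no bound on the iterates or the multipliers.

The method finds a scaled $\varepsilon$-KKT point, or an approximate infeasible stationary point, with $O(\varepsilon^{-3/2})$ evaluations. It uses $\tilde O(\varepsilon^{-5/3})$ Cholesky factorizations, plus a lower order term that depends on the number of bounds. For unscaled KKT points both exponents are 2. For these and all intermediate scalings, the number of evaluations is optimal up to a logarithmic factor, even among randomized algorithms. The same step lowers the exponent $7/4$ of Hinder and Ye for nonconvex inequality constraints to $5/3$. Adding a trial Newton step gives quadratic convergence near regular solutions.

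## 1 Introduction

This paper deals with the nonlinear program

$$\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad\text{subject to } g(x)=0,\quad x'\equiv Ex\ge0. \tag{1}$$

Here $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^2$, and $E$ consists of $n'\ge1$ distinct rows of the identity matrix. Let $A(x)$ be the Jacobian of $g$, and put $X'=\operatorname{diag}(x')$, $e=(1,\dots,1)^T$ and $S=\{x\mid x'>0\}$. With $w=(x,y,z)$ and $L(w)=f(x)-y^Tg(x)-z^Tx'$, the Karush-Kuhn-Tucker (KKT) conditions read

$$r_0(w)\equiv\big(\nabla_xL(w),\ g(x),\ X'z\big)=0,\qquad x'\ge0,\quad z\ge0 .$$

Yamashita and Yabe [17] start from the $l_2$ barrier penalty function

$$f(x)-\mu\sum_i\log x_i'+\frac1{2\mu}\|g(x)\|^2 \tag{2}$$

of Fiacco and McCormick [7]; see also Forsgren and Gill [8]. They apply Newton-like steps to the shifted barrier KKT conditions

$$r(w,\mu)\equiv\big(\nabla_xL(w),\ g(x)+\mu y,\ X'z-\mu e\big)=0. \tag{3}$$

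They prove that accumulation points are KKT points. For this they assume compact level sets, bounded and uniformly positive definite Hessian approximations, and bounded sequences $\{x_k\}$ and $\{y_k\}$. They also prove superlinear convergence near regular solutions. Their theorems do not bound the work needed to reach a given accuracy, and our purpose is to obtain such bounds.

Without a constraint qualification the multipliers can be large, and the work depends on how the residual is scaled. For $\kappa\in[0,1]$ define

$$\chi_\kappa(w)=\max\left\{\frac{\|\nabla_xL(w)\|}{(1+\|y\|)^\kappa},\ \|g(x)\|,\ \|X'z\|\right\}.$$

We call $w$ an *$(\varepsilon,\kappa)$-KKT point* if $x'\ge0$, $z\ge0$ and $\chi_\kappa(w)\le\varepsilon$. For $\kappa=0$ this is the termination test of [17], up to a factor $\sqrt3$. If the multipliers are bounded, as assumed in [17], all values of $\kappa$ give the same test up to a constant factor.

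A local method may fail to reach the feasible set. We call $x$ an *$\varepsilon$-infeasible stationary point* if $x'\ge0$, $\|g(x)\|\ge\varepsilon/5$, and some unit vector $y$ and some $z\ge0$ satisfy

$$\|A(x)^Ty+E^Tz\|\le\varepsilon,\quad \|X'z\|\le\varepsilon,\quad \|g(x)\|+y^Tg(x)\le\frac{\varepsilon}{100},\quad z^Tx'\le\frac{\|g(x)\|}4 . \tag{4}$$

These are approximate optimality conditions for minimizing $\|g(x)\|$ over $x'\ge0$.

We count two kinds of work, in exact arithmetic. An *evaluation* computes $f$, $g$ and their first two derivatives at one point. A *factorization* is one attempted Cholesky factorization of order $n$, with its triangular solves. Our bounds for factorizations and evaluations have, respectively, the exponents

$$p(\kappa)=\max\Big\{\frac53,\ 2-\frac{4\kappa}3\Big\},\qquad q(\kappa)=\max\Big\{\frac32,\ 2-\frac{3\kappa}2\Big\}.$$

The closest earlier result is that of Hinder and Ye [12]. Their barrier method for nonconvex inequality constraints finds a $\mu$-approximate Fritz John point by solving $O(\mu^{-7/4})$ trust region subproblems. Their residual is scaled by the square root of the size of the multipliers. To our knowledge, $7/4$ is the smallest exponent previously known without a constraint qualification for a method whose steps need only linear algebra. We obtain $5/3$ for problem (1) whenever $\kappa\ge1/4$ (Theorem 1), and also in their setting (Theorem 3).

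For scaled KKT points, Cartis, Gould and Toint [4] need $O(\varepsilon_p^{-1/2}\varepsilon_d^{-3/2})$ evaluations with primal and dual tolerances $\varepsilon_p$ and $\varepsilon_d$. This is $O(\varepsilon^{-2})$ for equal tolerances. For unscaled KKT points, Birgin et al. [2] obtain exponents from $2$ to $7/2$ with second derivatives, depending on the infeasibility test. Composite regularization methods [5] minimize a fixed exact penalty function with $O(\varepsilon^{-3/2})$ evaluations. These three results do not count the cost of their constrained or nonsmooth nonconvex subproblems. Theorems 1 and 4 show that $q(\kappa)$ is the exact exponent for evaluations, for every $\kappa$.

Among other interior methods, the exponent $3/2$ is known for linear constraints [9, 13]. The barrier augmented Lagrangian method of He, Huang and Lu [11] seeks second order points and has exponent $11/2$, or $7/2$ under a constraint qualification. Recent work treats convex problems [10] and the barrier problem with a fixed parameter [18].

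Several of our devices are borrowed:

- a separate feasibility phase [4];
- Taylor models inside a penalty function [5];
- a hyperbolic cosine penalty [1];
- a linear term added to the barrier [15];
- the choice between a regularized Newton step and a step of negative curvature [8, 13, 14].

The better exponent comes from Lemma 1. There the penalty and barrier part of the Newton matrix is deliberately overweighted, and termination is tested with updated multipliers.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|s\|_W^2=s^TWs$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Algorithm and its global complexity

### 2.1 Outer iteration

Let $x_0\in S$ be the starting point, and put

$$\Omega=\{x\in S\mid\|g(x)\|\le\|g(x_0)\|+1\},\qquad b(x)=\sum_{i=1}^{n'}(x_i'-\log x_i').$$

Note that $b(x)\ge n'$, with equality when $x'=e$.

**Assumption G.** Constants $M\ge1$ and $f_{\rm up}\ge0$ with the following properties are known.

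**(G1)** For all $x\in\Omega$, all $u\in S$ with $\|u-x\|\le1$, and all unit vectors $y$,

$$\Big\|\sum_iy_i\nabla^2g_i(x)\Big\|\le M,\qquad \Big\|\sum_iy_i\big(\nabla^2g_i(u)-\nabla^2g_i(x)\big)\Big\|\le M\|u-x\|,$$

and $\|\nabla^2f(u)-\nabla^2f(x)\|\le M\|u-x\|$.

**(G2)** We have $f\ge0$ on $\Omega$. Moreover, either $f\le f_{\rm up}$ on $\Omega$, or $g(x_0)=0$ and $f(x_0)\le f_{\rm up}$. □

If the data are of class $C^3$ and $\Omega$ is bounded, such constants exist after a constant is added to $f$.

The outer iteration decreases a merit function

$$F(x)=f(x)+P(g(x))+\mu b(x).$$

At each outer iterate, the penalty $P$ is replaced by a quadratic upper bound, so the inner iteration works with a function of type (2). The inner iteration receives a point $x\in\Omega$, a vector $\bar y$ and positive numbers $\mu,\theta,Y,\eta$. Its penalty parameter is $\pi=\theta/Y$. These data must satisfy

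$$Y\ge\max\{1,\|\bar y\|\},\qquad \mu\sqrt{n'}\le\eta\le Y, \tag{5}$$

$$P(g(x)+s)\le P(g(x))-\bar y^Ts+\frac{\|s\|^2}{4\pi}\qquad\text{for }\|s\|\le\theta. \tag{6}$$

Define

$$\Gamma=10^{-4}\min\left\{\frac{\eta^{3/2}}{\sqrt{MY}},\ \theta Y\right\},\qquad \delta=\min\left\{\Gamma,\ \Big(\frac{\eta^4\pi}{M^2}\Big)^{1/3},\ \frac\mu{512}\right\}. \tag{7}$$

The inner iteration is Algorithm NS of Section 2.3, and Theorem 2 proves the following facts about it. It uses one evaluation, at $x$, and at most $\Gamma/\delta$ factorizations. It returns $x^+\in S$ with

$$\|g(x^+)-g(x)\|\le4\sqrt{\pi\Gamma}\le\theta/25, \tag{8}$$

and it reports one of two outcomes.

**(O1)** $F(x^+)\le F(x)-\Gamma/5$.

**(O2)** It also returns multipliers, and $w^+=(x^+,y^+,z^+)$ satisfies

$$\|\nabla_xL(w^+)\|\le11\eta,\qquad |(x^+)_i'z_i^+-\mu|\le\frac\mu2\ \text{ for all }i,\qquad \|y^+-\bar y\|\le6\sqrt{\Gamma/\pi}\le0.06\,Y.$$

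**Algorithm IPC**

**Step 0.** (Initialize) Let $\varepsilon\in(0,1/2]$ and $\kappa\in[0,1]$. Set $x=x_0$ and $\mu=\min\{\varepsilon/(22\sqrt{n'}),\,1/b(x)\}$.

**Step 1.** (Feasibility phase) If $\|g(x)\|\le\varepsilon/4$, go to Step 2. Otherwise halve $\mu$ as long as $8n'\mu>\|g(x)\|$. Call Algorithm NS with $f$ replaced by $0$ and with

$$P(g)=\|g\|,\quad \bar y=-\frac{g(x)}{\|g(x)\|},\quad Y=1,\quad\theta=\frac{\|g(x)\|}2,\quad\eta=\frac\varepsilon{22}.$$

In case (O2), stop and return $x^+$. In case (O1), set $x:=x^+$ and repeat Step 1.

**Step 2.** (Set the penalty) Reset $\mu=\min\{\varepsilon/(22\sqrt{n'}),\,1/b(x)\}$. Let $\tau\ge2$ solve $\cosh\tau=4\tau(f_{\rm up}+1)/\varepsilon$, and set

$$\theta=\frac\varepsilon{16\tau},\qquad P(g)=4\theta\cosh\frac{\|g\|}{4\theta}.$$

**Step 3.** (Optimality phase) Call Algorithm NS with

$$\bar y=-\nabla P(g(x)),\qquad Y=\cosh\frac{\|g(x)\|}{4\theta},\qquad\eta=\frac{\varepsilon Y^\kappa}{22}.$$

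In case (O2), stop and return $w^+$. In case (O1), set $x:=x^+$ and repeat Step 3. □

In Step 3 we have $Y=(1+\|\bar y\|^2)^{1/2}$. Thus $\pi$ decreases when the multiplier estimate grows and increases when it shrinks, while the merit function stays fixed.

**Theorem 1** *Under Assumption G, Algorithm IPC stops with an $(\varepsilon,\kappa)$-KKT point or an $\varepsilon$-infeasible stationary point. The second case does not occur if $g(x_0)=0$. The number of factorizations is*

$$O\left(\varepsilon^{-p(\kappa)}\log^{2/3}\frac1\varepsilon+\Big(\frac{\sqrt{n'}}\varepsilon+b(x_0)\Big)\log^2(2n')\right). \tag{9}$$

*The number of evaluations is $O\big(\varepsilon^{-q(\kappa)}\log^{1/2}(1/\varepsilon)\big)$, and it is $O(\varepsilon^{-3/2})$ if $\kappa\ge1/3$. The implied constants depend only on $M$, $f_{\rm up}$ and $\|g(x_0)\|$.*

*Proof.* Put $N=\sqrt{n'}/\varepsilon+b(x_0)$.

(1) *Work in Step 1.* Condition (5) is clear. Condition (6) follows from

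$$\|g+s\|\le\frac{\|g\|^2+\|g+s\|^2}{2\|g\|}=\|g\|+\frac{g^Ts}{\|g\|}+\frac{\|s\|^2}{2\|g\|}.$$

The merit function $F=\|g\|+\mu b$ is positive and initially at most $\|g(x_0)\|+1$. It decreases with each outcome (O1) and with each halving of $\mu$. Hence all calls are made at points of $\Omega$.

Since $\pi=\theta>\varepsilon/8$, we have

$$1/\Gamma=O(\varepsilon^{-3/2}),\qquad 1/\delta=O(\varepsilon^{-5/3}+1/\mu).$$

In particular there are $O(\varepsilon^{-3/2})$ calls.

Let $\mu_i=2^{-i}\mu_0$, $0\le i\le I$, be the values taken by $\mu$. Let $V_i$ be the value of $F/\mu$ at the moment when $\mu_i$ is set. For $i\ge1$, we have at that moment

$$\varepsilon/4<\|g(x)\|<16n'\mu_i,\qquad b(x)\le V_{i-1}.$$

It follows that $2^I<3\sqrt{n'}$ and $V_i\le V_{i-1}+16n'$. Since $V_0=O(N)$, every $V_i$ is $O(N\log(2n'))$.

In a call with outcome (O1), $\Gamma$ is at most five times the decrease of $F$. In a final call with outcome (O2), $\Gamma\le\theta Y\le F(x)$. Summing $\Gamma/\delta$ over all calls gives

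$$O\Big(\varepsilon^{-5/3}+\sum_iV_i\Big)=O\big(\varepsilon^{-5/3}+N\log^2(2n')\big)$$

factorizations. If Step 2 is reached, then $b(x)\le V_I$, so the new barrier parameter satisfies

$$1/\mu=O(N\log(2n')). \tag{10}$$

(2) *Output of Step 1.* Suppose that (O2) occurs. Write $\zeta=\|g(x)\|=2\pi$, $g^+=g(x^+)$ and $\omega=\sqrt{\Gamma/\pi}\le0.01$. By (8) and (O2),

$$\|g^+/\zeta+\bar y\|\le2\omega,\qquad\|y^+-\bar y\|\le6\omega.$$

Thus $\varepsilon/5\le0.98\zeta\le\|g^+\|\le1.02\zeta$ and $\|y^+\|\ge0.94$.

Put $(y,z)=(y^+,z^+)/\|y^+\|$. Normalizing a vector at most doubles its distance from a given unit vector. Therefore

$$\|g^+\|+y^Tg^+=\frac{\|g^+\|}2\Big\|y+\frac{g^+}{\|g^+\|}\Big\|^2\le1.02\,\pi(16\omega)^2\le262\,\Gamma\le\frac\varepsilon{100}.$$

Furthermore $\|A(x^+)^Ty+E^Tz\|\le11\eta/0.94\le\varepsilon$, and $0<(x^+)_i'z_i\le1.6\mu$ for all $i$. Since $1.6\mu\sqrt{n'}\le\varepsilon$ and $1.6n'\mu\le\zeta/5\le\|g^+\|/4$, all of (4) holds at $x^+$.

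(3) *Work in Step 3.* Again (5) is clear. With $t=\|g\|/(4\theta)$, each eigenvalue of $\nabla^2P(g)$ is $\cosh t/(4\theta)$ or $\sinh t/(4\theta t)$, and the first of these is the larger. As $\cosh(t+1/4)\le2\cosh t$, we get $\|\nabla^2P\|\le1/(2\pi)$ within distance $\theta$ of $g(x)$. This proves (6).

We claim that at every call

$$\|g(x)\|\le\varepsilon/2,\qquad 4\theta Y=P(g(x))\le F(x)\le2(f_{\rm up}+1). \tag{11}$$

At the first call we have $0\le f(x)\le f_{\rm up}$, $\mu b(x)\le1$ and $P(g(x))\le4\theta\cosh\tau=f_{\rm up}+1$. So (11) holds there.

If (11) holds at $x$, then (8) gives $\|g(x^+)\|\le\varepsilon$. Hence $x^+\in\Omega$ and $f(x^+)\ge0$. In case (O1) we obtain

$$P(g(x^+))\le F(x^+)\le2(f_{\rm up}+1)=8\theta\cosh\tau\le4\theta\cosh2\tau.$$

Thus $\|g(x^+)\|\le8\theta\tau=\varepsilon/2$, and the claim follows by induction.

We have $\tau=O(\log(1/\varepsilon))$, and (11) gives $1\le Y=O(\tau/\varepsilon)$. Up to numerical factors,

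$$\frac{\eta^{3/2}}{\sqrt Y}\ \text{ equals }\ \varepsilon^{3/2}Y^{(3\kappa-1)/2},\qquad (\eta^4\pi)^{1/3}\ \text{ equals }\ \varepsilon^{5/3}\tau^{-1/3}Y^{(4\kappa-1)/3}.$$

Also $1/(\theta Y)=O(\varepsilon^{-3/2})$. Consequently

$$1/\Gamma=O(\tau^{1/2}\varepsilon^{-q(\kappa)}),\qquad 1/\delta=O(\tau^{2/3}\varepsilon^{-p(\kappa)}+1/\mu),$$

and the factor $\tau^{1/2}$ is absent when $\kappa\ge1/3$.

By (O1) and (11), the values of $\Gamma$ in all calls, including a final one, sum to at most $12(f_{\rm up}+1)$. Together with (10), this proves termination and both bounds.

(4) *Output of Step 3.* In case (O2) we have $1+\|y^+\|\ge1+\|\bar y\|-0.06Y\ge Y/2$. Hence

$$\|\nabla_xL(w^+)\|\le\varepsilon Y^\kappa/2\le\varepsilon(1+\|y^+\|)^\kappa.$$

We have already seen that $\|g(x^+)\|\le\varepsilon$. Finally $z^+>0$, and the complementarity residual is at most $1.5\mu\sqrt{n'}\le\varepsilon$. □

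### 2.2 A Newton-like step for the shifted barrier KKT conditions

We state the step in a general form, because it is used twice. Let

$$\Phi(u)=\varphi(u)+\Psi(h(u)),\qquad\mathcal L(u,v)=\varphi(u)-v^Th(u),$$

where $\varphi$ and $h$ are of class $C^2$. Let $C(u)$ be the Jacobian of $h$. Derivatives of $\mathcal L$ are taken with respect to $u$.

Fix a point $u$, a multiplier $v$, a positive definite diagonal matrix $W$ and numbers $\eta,\delta>0$. Put

$$\sigma=\eta^2/\delta,\qquad D=\sigma I+C(u)^TWC(u),\qquad K=\nabla^2\mathcal L(u,v)+4D. \tag{12}$$

We attempt a Cholesky factorization of $K$ and define a step $d$ as follows.

**(a)** If $K$ is not positive definite, choose $d$ with $d^TKd\le0$, $\nabla\mathcal L(u,v)^Td\le0$ and $\|d\|_D^2=\delta$.

**(b)** If $K$ is positive definite and $\Delta u=-K^{-1}\nabla\mathcal L(u,v)$ satisfies $\|\Delta u\|_D^2\ge\delta$, set $d=\sqrt\delta\,\Delta u/\|\Delta u\|_D$.

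**(c)** Otherwise set $d=\Delta u$ and $v^+=v-4WC(u)d$.

The failed factorization supplies the direction in (a). Let $K_1$ be the leading block before the first nonpositive pivot, and let $k$ be the part of that pivot's column above the diagonal. The quadratic form of $K$ at $(-K_1^{-1}k,1,0)$ equals the pivot, so a multiple of this vector serves as $d$.

We call the step *long* in cases (a) and (b), and *short* in case (c). In every case $\|d\|_D^2\le\delta$, and therefore $\|d\|\le\delta/\eta$.

**Lemma 1** *Suppose that*

**(H1)** *$\Psi(h(u)+s)\le\Psi(h(u))-v^Ts+\frac12\|s\|_W^2$ whenever $\|s\|_W^2\le2\delta$,*

*and that all points $\hat u$ of the segment from $u$ to $u+d$ satisfy*

**(H2)** *$\|\nabla^2\mathcal L(\hat u,v)-\nabla^2\mathcal L(u,v)\|\le\sigma$,*

**(H3)** *$\|W^{1/2}(C(\hat u)-C(u))\|\le\sqrt\sigma$.*

*Then*

$$\|h(u+d)-h(u)\|_W^2\le2\|d\|_D^2\le2\delta. \tag{13}$$

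*A long step satisfies $\Phi(u+d)\le\Phi(u)-\delta/2$. A short step satisfies*

$$\|v^+-v\|_{W^{-1}}\le4\sqrt\delta,\qquad\|\nabla\mathcal L(u+d,v^+)\|\le9\eta. \tag{14}$$

*Proof.* Write $C=C(u)$, $c=\nabla\mathcal L(u,v)$, $H=\nabla^2\mathcal L(u,v)$ and $s=h(u+d)-h(u)$. By (H3), $\|s\|_W\le\|Cd\|_W+\sqrt\sigma\|d\|$, which gives (13). Then (H1) and (H2) yield

$$\begin{aligned}\Phi(u+d)-\Phi(u)&\le\mathcal L(u+d,v)-\mathcal L(u,v)+\|d\|_D^2\\&\le c^Td+\tfrac12d^THd+\tfrac12\sigma\|d\|^2+\|d\|_D^2\\&\le c^Td+\tfrac12d^TKd-\tfrac12\|d\|_D^2.\end{aligned}$$

In case (a), $c^Td+\frac12d^TKd\le0$ by construction. In case (b) we have $d=\alpha\Delta u$ with $0<\alpha\le1$, and the same quantity equals $(\alpha^2/2-\alpha)\Delta u^TK\Delta u\le0$. This proves the assertion on long steps.

For a short step, put $\Delta v=v^+-v$. Then $\|\Delta v\|_{W^{-1}}=4\|Cd\|_W\le4\sqrt\delta$. The equation $Kd=-c$ reads $c+Hd-C^T\Delta v=-4\sigma d$. Hence

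$$\nabla\mathcal L(u+d,v^+)=-4\sigma d+\big[\nabla\mathcal L(u+d,v)-c-Hd\big]-\big(C(u+d)-C\big)^T\Delta v.$$

Since $\sigma\|d\|\le\eta$, the first term has norm at most $4\eta$. By (H2) the second has norm at most $\eta$. By (H3) the third has norm at most $4\sqrt{\sigma\delta}=4\eta$. □

The excess weight on $C^TWC$ in (12) pays for the cross term between the linear and nonlinear parts of $s$. It also ensures that a Newton step with a large change of the multipliers gives a sufficient decrease. When $\eta$ is of order $\varepsilon$ and the nonlinear components of $h$ have weights of order $1/\varepsilon$, condition (H3) allows $\delta$ of order $\varepsilon^{5/3}$.

The next lemma treats logarithmic terms.

**Lemma 2** *Let the $i$-th argument of $\Psi$ enter only through an additive term $-\mu\log(\cdot)$. Suppose that $h_i(u)>0$ and*

$$v_i=\mu/h_i(u),\qquad W_{ii}=2\mu/h_i(u)^2,\qquad\delta\le\mu/512.$$

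*Then this term satisfies its part of (H1). Under the hypotheses of Lemma 1 we have $h_i(u+d)\ge0.95\,h_i(u)$, and a short step satisfies*

$$|v_i^+-v_i|\le v_i/4,\qquad|h_i(u+d)v_i^+-\mu|\le\mu/2.$$

*Proof.* If $\|s\|_W^2\le2\delta$, then $t=s_i/h_i(u)$ satisfies $|t|\le\sqrt{\delta/\mu}\le1/20$. For such $t$,

$$-\mu\log(1+t)\le-\mu t+\mu t^2=-v_is_i+\tfrac12W_{ii}s_i^2.$$

By (13), the same bound on $t$ applies to $s=h(u+d)-h(u)$. By (14),

$$|v_i^+-v_i|\le4\sqrt{\delta W_{ii}}=4v_i\sqrt{2\delta/\mu}\le v_i/4.$$

Thus $h_i(u+d)v_i^+/\mu$ lies between $0.95\cdot0.75$ and $1.05\cdot1.25$. □

### 2.3 Inner algorithm

Let $\tilde f$ and $\tilde g$ be the second order Taylor polynomials of $f$ and $g$ at $x$, and put $\tilde s(u)=\tilde g(u)-g(x)$. The inner iteration decreases

$$\Phi(u)=\tilde f(u)-\bar y^T\tilde s(u)+\frac{\|\tilde s(u)\|^2}{2\pi}+\mu b(u).$$

Up to a constant and the term $\mu e^Tu'$, this is the function (2) for the constraint $\tilde s(u)=\pi\bar y$, with penalty parameter $\pi$. We apply Section 2.2 with

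$$\varphi(u)=\tilde f(u)+\mu e^Tu',\qquad h(u)=(\tilde s(u),u'),\qquad\Psi(s,a)=-\bar y^Ts+\frac{\|s\|^2}{2\pi}-\mu\sum_i\log a_i.$$

With $U'=\operatorname{diag}(u')$, the multipliers and weights are

$$v=(y,z)=\big(\bar y-\tilde s(u)/\pi,\ \mu(U')^{-1}e\big),\qquad W=\operatorname{diag}\big(I/\pi,\ 2\mu(U')^{-2}\big). \tag{15}$$

The matrix $K$ is then the condensed Newton matrix for the corresponding conditions (3), with two changes. The Hessian is shifted by $4\sigma I$. The diagonal blocks $\pi I$ and $U'$ of the Jacobian are divided by $4$ and $8$.

**Algorithm NS**

**Step 0.** (Initialize) Form $\tilde f$ and $\tilde g$, and compute $\Gamma$ and $\delta$ from (7). Set $u=x$ and $j=0$.

**Step 1.** (Compute step) Compute the step $d$ of Section 2.2 with the data (15).

**Step 2.** (Short step) If $d$ is short, return $x^+=u+d$ and $(y^+,z^+)=v^+$, and report (O2).

**Step 3.** (Long step) Set $u:=u+d$ and $j:=j+1$. If $j=\lfloor\Gamma/\delta\rfloor$ or $\|\tilde s(u)\|^2\ge4\pi\Gamma$, return $x^+=u$ and report (O1). Otherwise go to Step 1. □

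**Theorem 2** *Let $x\in\Omega$, and assume (G1), (5) and (6). Then Algorithm NS uses one evaluation and at most $\Gamma/\delta$ factorizations. Its output satisfies $x^+\in S$, (8), and the outcome that it reports.*

*Proof.* The count of work is immediate, since $\delta\le\Gamma$.

We check the hypotheses of Lemma 1. The quadratic part of $\Psi$ satisfies (H1) with equality, and Lemma 2 covers the other part. Condition (H2) holds because $\mathcal L(\cdot,v)$ is quadratic. The left side of (H3) is at most $M\delta/(\eta\sqrt\pi)$. This is at most $\sqrt\sigma$ because $M^2\delta^3\le\eta^4\pi$. By Lemma 2, all inner iterates lie in $S$.

Put $R=\|x^+-x\|$. Each step has length at most $\delta/\eta$, so $R\le\Gamma/\eta\le1$. From (7),

$$MYR^2\le10^{-8}\eta,\qquad MYR^3\le10^{-8}\Gamma. \tag{16}$$

By (G1), the errors of $\tilde f$ and $\tilde g$ at $x^+$ are at most $MR^3/6$. The errors of their first derivatives are at most $MR^2/2$.

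Before the last step we have $\|\tilde s(u)\|<2\sqrt{\pi\Gamma}$. By (13), the last step changes $\tilde s$ by at most $\sqrt{2\pi\delta}$. Since $\Gamma\le10^{-4}\pi Y^2$, we also have $MR^3\le10^{-8}\Gamma/Y\le10^{-8}\sqrt{\pi\Gamma}$. Adding these three bounds gives the first inequality in (8). The second follows from $\Gamma\le10^{-4}\theta Y$.

Suppose that the algorithm stops in Step 3. The right side of (6) is $2Y$-Lipschitz on the ball $\|s\|\le\theta$, which contains both $\tilde s(x^+)$ and $g(x^+)-g(x)$. Hence

$$F(x^+)-F(x)\le\Phi(x^+)-\Phi(x)-\frac{\|\tilde s(x^+)\|^2}{4\pi}+\frac{(1+2Y)MR^3}6.$$

By Lemma 1 and (16), the right side is at most

$$-\frac{j\delta}2-\frac{\|\tilde s(x^+)\|^2}{4\pi}+10^{-8}\Gamma.$$

The stopping rule gives $j\delta\ge\Gamma/2$ or $\|\tilde s(x^+)\|^2\ge4\pi\Gamma$. In both cases (O1) follows.

Suppose that the algorithm stops in Step 2. By (14) and (15),

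$$\|y^+-\bar y\|\le\frac{\|\tilde s(u)\|}\pi+4\sqrt{\frac\delta\pi}\le6\sqrt{\frac\Gamma\pi}\le0.06\,Y.$$

Lemma 2 gives the bounds on the products $(x^+)_i'z_i^+$. Finally, (14), (5) and (16) give

$$\|\nabla_xL(w^+)\|\le9\eta+\mu\sqrt{n'}+(1+\|y^+\|)MR^2/2\le11\eta.$$

This proves (O2). □

### 2.4 Strictly feasible iterates

Hinder and Ye [12] minimize $f(x)$ subject to $a_i(x)\ge0$, $i=1,\dots,m$, and keep all iterates strictly feasible. Slack variables reduce this problem to (1), but the reduction loses strict feasibility. For a direct comparison we apply Lemma 1 to

$$\Phi(x)=f(x)-\mu\sum_i\log a_i(x).$$

**Theorem 3** *Let $f$ and all $a_i$ be of class $C^2$. Suppose that $\nabla^2f$, $\nabla a_i$ and $\nabla^2a_i$ are Lipschitz with a known constant $M\ge1$ along every segment in the feasible set. Let $\mu\in(0,1]$, let $x_0$ be strictly feasible, and suppose that $\Phi$ is bounded below. Then at most*

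$$1+1024\,M^{2/3}\big(\Phi(x_0)-\inf\Phi\big)\,\mu^{-5/3}$$

*steps, each with one evaluation and one factorization, give $(x,y)$ such that $a(x)>0$, $y>0$,*

$$|a_i(x)y_i-\mu|\le\frac\mu2\ \text{ for all }i,\qquad\Big\|\nabla f(x)-\sum_iy_i\nabla a_i(x)\Big\|\le\mu\sqrt{1+\|y\|_1}.$$

*Proof.* Take $\varphi=f$ and $h=a$. At the current point $u$, choose $v$ and $W$ as in Lemma 2, and set

$$Y=1+\|v\|_1,\qquad\eta=\frac{\mu\sqrt Y}{12},\qquad\delta=\frac{\mu^{5/3}}{512M^{2/3}}.$$

We take long steps until the first short step, and then return $(u+d,v^+)$.

Condition (H1) holds by Lemma 2. Consider any feasible initial part of the segment from $u$ to $u+d$. There the left side of (H2) is at most $MY\delta/\eta$. The square of the left side of (H3) is at most

$$\sum_iW_{ii}\frac{M^2\delta^2}{\eta^2}\le\frac{2Y^2M^2\delta^2}{\mu\eta^2}.$$

Both bounds are at most $\sigma$, because our parameters satisfy $MY\delta^2\le\eta^3$ and $2Y^2M^2\delta^3\le\mu\eta^4$. The proof of (13) uses only (H3), and it gives $a_i\ge0.95\,a_i(u)$ on this initial part. By continuity the whole segment is strictly feasible, so Lemmas 1 and 2 apply.

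Each long step decreases $\Phi$ by at least $\delta/2$, which gives the count. After the short step, Lemma 2 gives the bounds on the products, and also $1+\|v^+\|_1\ge3Y/4$. The residual is at most $9\eta=\frac34\mu\sqrt Y\le\mu\sqrt{1+\|v^+\|_1}$. □

## 3 Lower bound

We now show that the exponent $q(\kappa)$ cannot be improved. In this section an algorithm may be randomized, and an evaluation may reveal derivatives of all orders. We use the following construction of Carmon, Duchi, Hinder and Sidford [3, Section 5].

**Lemma 3** ([3]) *There is an absolute constant $\ell$ with the following property. For every integer $T\ge1$ there are a dimension and a random smooth function $\psi$ on the Euclidean space of that dimension such that:*

*(i) $\psi(0)-\inf\psi\le12T$, and $\nabla\psi$ and $\nabla^2\psi$ are $\ell$-Lipschitz;*

*(ii) for any algorithm, with probability at least $1/2$, we have $\|\nabla\psi\|>1/2$ at each of the first $T$ points evaluated.* □

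To obtain an exponent above $3/2$, we place this function in a constraint whose gradient is small.

**Theorem 4** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$, and consider any algorithm that makes at most $c\,\varepsilon^{-q(\kappa)}$ evaluations. Then there is a problem (1) with $m=n'=1$, in a dimension depending on $\varepsilon$ and $\kappa$, such that:*

*(i) $g(x_0)=0$, and Assumption G holds with $M=1$ and $f_{\rm up}=3$;*

*(ii) there is no $\varepsilon$-infeasible stationary point;*

*(iii) with probability at least $1/2$, the output is not an $(\varepsilon,\kappa)$-KKT point.*

*Proof.* For positive numbers $\beta$ and $\nu$ chosen below, let $T=\lfloor1/(48\nu\beta)\rfloor$. Take $\psi$ from Lemma 3 and put

$$H(u)=4\nu\beta\big(\psi(u/\beta)-\psi(0)\big).$$

Then $H(0)=0$, $H\ge-1$ and $\|\nabla^2H\|\le4\nu\ell/\beta$, and $\nabla^2H$ has Lipschitz constant $4\nu\ell/\beta^2$.

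Count the origin and the output as two additional evaluations. By Lemma 3, an algorithm with at most $T-2$ evaluations fails, with probability at least $1/2$, to output a point $u$ with

$$\|\nabla H(u)\|\le2\nu. \tag{17}$$

By averaging, the same holds for some fixed realization of $\psi$. It remains to construct problems in which every $(\varepsilon,\kappa)$-KKT point satisfies (17).

(1) Let $\kappa\le1/3$. Set $\nu=\varepsilon^{1-\kappa}$ and $\beta=\sqrt{12\ell\varepsilon\nu}$, so that $T$ is of order $\varepsilon^{-(2-3\kappa/2)}$. Consider

$$\text{minimize }\xi\qquad\text{subject to } g(\xi,u)\equiv3\varepsilon\big(\xi-3-H(u)\big)=0,\quad\xi\ge0,$$

with $x_0=(3,0)$. The Hessian of $g$ is $1$-Lipschitz and has norm at most $\beta$. So (i) holds for small $\varepsilon$.

At an $\varepsilon$-infeasible stationary point, (4) would give $y=-\operatorname{sign}g$ and $|3\varepsilon y+z|\le\varepsilon$. This forces $y=-1$ and $z\ge2\varepsilon$, and hence $\xi\le1/2$. But $y=-1$ means $g>0$, which implies $\xi>2$. This contradiction proves (ii).

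At an $(\varepsilon,\kappa)$-KKT point, $|g|\le\varepsilon$ gives $\xi\ge1$, and so $z\le\varepsilon$. Put $t=3\varepsilon y$. The $\xi$-component of the stationarity condition yields

$$|1-t|\le\varepsilon+\varepsilon(1+|y|)^{1/3}\le\varepsilon+\varepsilon^{2/3}(1+|t|).$$

For small $\varepsilon$ this implies $1/2\le t\le2$ and $1+|y|\le1/\varepsilon$. The other components then give $t\|\nabla H(u)\|\le\varepsilon^{1-\kappa}$, and (17) follows.

(2) Let $\kappa>1/3$. Set $\nu=\varepsilon$ and $\beta=\sqrt{4\ell\varepsilon}$, so that $T$ is of order $\varepsilon^{-3/2}$. In the variables $(\xi,\omega,u)$ consider

$$\text{minimize }\xi+1+H(u)\qquad\text{subject to }\omega=0,\quad\xi\ge0,$$

with $x_0=(1,0,0)$. Then (i) holds. So does (ii), because $\|A^Ty+E^Tz\|\ge|y|$. At an $(\varepsilon,\kappa)$-KKT point we have $|y|\le\varepsilon(1+|y|)$, hence $|y|\le1$, and (17) follows again. □

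For $\kappa=0$, Theorems 1 and 4 show that the test $\|r_0(w)\|\le\varepsilon$ costs $\varepsilon^{-2}$ evaluations in the worst case, up to a logarithmic factor. A single nonlinear constraint thus makes the problem harder than unconstrained minimization. The unconstrained exponent $3/2$ is recovered exactly when $\kappa\ge1/3$.

## 4 Global complexity and quadratic convergence

Finally we show that the worst-case bounds are compatible with fast local convergence. As suggested in [17, Section 4], we first try a Newton step for (3) and accept it if it reduces the residual enough. The local argument is the standard one of [6, 16].

**Algorithm IPQ**

**Step 0.** (Initialize) Set $\varepsilon_0=1/2$ and $k=0$. Leave $w_0$ undefined.

**Step 1.** (Trial step) If $w_k$ is undefined, go to Step 2. Otherwise put $\chi=\chi_\kappa(w_k)$ and $\mu=\chi^2$. If the Jacobian $\nabla r(w_k,\mu)$ is singular, go to Step 2. Solve $\nabla r(w_k,\mu)\Delta w=-r(w_k,\mu)$ and set

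$$\hat w=w_k+\min\{1,(1-\chi)\alpha_{\max}\}\,\Delta w,$$

where $\alpha_{\max}$ is the supremum of the step sizes that keep $x'$ and $z$ nonnegative. If $\chi_\kappa(\hat w)\le\varepsilon_k$, set $w_{k+1}=\hat w$ and go to Step 3.

**Step 2.** (Safeguard) Run Algorithm IPC from $x_0$ with tolerance $\varepsilon_k$. If it returns an approximate KKT point, call that point $w_{k+1}$. Otherwise leave $w_{k+1}$ undefined.

**Step 3.** (Update) Set $\varepsilon_{k+1}=\chi_\kappa(w_{k+1})/2$ if $w_{k+1}$ is defined, and $\varepsilon_{k+1}=\varepsilon_k/2$ otherwise. Increase $k$ by one and return to Step 1. □

**Assumption L**

**(L1)** The sequence $\{w_k\}$ has an accumulation point $w^*$.

**(L2)** The Hessians of $f$ and of all $g_i$ are Lipschitz near $x^*$.

**(L3)** At $w^*$, the active constraint gradients are linearly independent, and second order sufficiency and strict complementarity hold. □

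**Theorem 5** *Let Assumption G hold.*

*(1) For every $\varepsilon\in(0,1/2]$, Algorithm IPQ produces an $(\varepsilon,\kappa)$-KKT point, or an $\varepsilon'$-infeasible stationary point with $\varepsilon'\le\varepsilon$. The work until then obeys the bounds of Theorem 1, with the second term of (9) multiplied by $\log(1/\varepsilon)$. In addition, $O(\log(1/\varepsilon))$ trial systems are solved.*

*(2) Every accumulation point of $\{w_k\}$ is a KKT point.*

*(3) If Assumption L also holds, then Step 2 is executed only finitely often, and $w_k$ converges to $w^*$ Q-quadratically.*

*Proof.* (1) We always have $0<\varepsilon_{k+1}\le\varepsilon_k/2$. Up to and including the first iteration whose output has accuracy $\varepsilon$, we also have $\varepsilon_k>\varepsilon/2$. So there are $O(\log(1/\varepsilon))$ such iterations. Summing the bounds of Theorem 1 over these geometrically decreasing tolerances proves the claim.

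(2) This follows from $\chi_\kappa(w_{k+1})\le\varepsilon_k\to0$ and continuity.

(3) By (L3), $\nabla r_0(w^*)$ is nonsingular. Let $w_k$ be close to $w^*$ and put $\nu=\|w_k-w^*\|$. Then $\chi$ lies between two fixed positive multiples of $\nu$. Since $\mu=O(\nu^2)$, we have

$$r(w_k,\mu)=r_0(w_k)+O(\nu^2),\qquad\nabla r(w_k,\mu)=\nabla r_0(w_k)+O(\nu^2).$$

Hence the trial step exists, $\Delta w=O(\nu)$, and (L2) gives $\|w_k+\Delta w-w^*\|=O(\nu^2)$.

The last block of the Newton equations reads

$$\frac{\Delta x_i'}{x_i'}+\frac{\Delta z_i}{z_i}=\frac{\mu}{x_i'z_i}-1>-1.$$

By strict complementarity, one of the two quotients on the left is $O(\nu)$. Both are therefore at least $-1-O(\nu)$, and the step size is $1-O(\nu)$.

It follows that $\|\hat w-w^*\|=O(\nu^2)$ and $\chi_\kappa(\hat w)=O(\nu^2)$. For small $\nu$ the latter is at most $\chi/2=\varepsilon_k$, so the trial step is accepted. By (L1) some iterate is close enough to $w^*$, and induction completes the proof. □

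Suppose that the multipliers $y_k$ are bounded, as in the global theorem of [17], and take $\kappa=1$. For fixed $n'$, Algorithm IPQ then meets the test $\|r_0(w)\|\le\varepsilon$, or finds an approximate infeasible stationary point, with $\tilde O(\varepsilon^{-5/3})$ factorizations and $O(\varepsilon^{-3/2})$ evaluations.

Our bounds concern the modified method. Unlike the line search algorithm of [17], it uses exact second derivatives and the constants of Assumption G. Theorem 4 concerns evaluations only. Whether the exponent $5/3$ for factorizations can be lowered to $3/2$ without a constraint qualification remains open.
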